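# A Short Derivation of the First Order Asymptotic Interresponse Time Distribution in the Linear Free-Responding Model

Claude

*Autonomous unpublished manuscript*

Norman's linear free-responding model has an asymptotic interresponse time distribution, which he expanded to first order in two parameters: the weight α of temporal discrimination and the ratio λ of the two learning rates. A short, self-contained proof of that expansion is given. The assumptions are that both learning rates are positive, that α < 1, that the fast and slow response distributions overlap, and that each of them earns reinforcement with positive probability. The proof compares the expected change on one trial with the change expected if the response were drawn from the fast distribution. It gives an explicit error bound in total variation and needs no integral equation or series. Existence of the asymptotic distribution is proved directly. The corresponding expansion of moments is also proved, for a scale family of generalization distributions and with the relevant moments finite.

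---

Norman (1966), building on the linear learning model of Suppes (1959), described free responding on schedules that reinforce an interresponse time (IRT) of length $t$ with a prescribed probability $u(t)$. His principal result, Theorem 7 of that paper, states that the asymptotic IRT distribution is a combination of a fast, a slow, and an adaptive component, up to an error $O(\alpha^2+\lambda^2)$. It assumes that the fast and slow distributions overlap and that both can earn reinforcement. His comparisons with data rest on this formula and its analogue for moments.

The only proof known to the present author is Norman's. It takes the existence of the limit from an ergodic theorem of Iosifescu (1963). It then derives an integral equation with a covariance residual and solves that equation by a Neumann series. To control the residual, the organism's state is written as a mixture over its whole history and the moments of one mixture weight are estimated. Finally, the unknown asymptotic reinforcement probability is approximated and substituted into the series.

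Two of Norman's ideas are kept here: the expected change of state vanishes in the limit, and the contraction on reinforced trials yields a mean square estimate. The simplification comes from centering the calculation at the known fast distribution, where he centers it at the unknown mean state. The first order formula then appears in a single integration, and the error is a product of two small quantities. One use of Minkowski's inequality bounds them. The integral equation, the series, the covariances, and the mixture representation all drop out.

The tools have precedents. Comparing expected one-step changes is the generator comparison of Stein's method, used for stationary bias by Gast (2017) and Allmeier and Gast (2024). In that work the steps are small, whereas here the effect of a reinforcement may be large. The existence proof adapts a coupling for chains with complete connections that goes back to Harris (1955); the version closest to ours is that of Bressaud, Fernández, and Galves (1999). No result of any of these papers, or of Norman's, is used in the proofs.

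## I. THE LINEAR FREE-RESPONDING MODEL

Distributions are treated as probability measures on $(0,\infty)$, and $Qf$ denotes $\int f\,dQ$. All functions and kernels are measurable. If $Q$ is a difference of two distributions, put $\|Q\|=\sup_A|Q(A)|$, the supremum being over Borel sets. The positive and negative parts of $Q$ both have mass $\|Q\|\le 1$, so for bounded $g$

$$|Qg|\le(\sup g-\inf g)\,\|Q\|. \tag{1}$$

The model is specified by a slow distribution $F_0$, a fast distribution $F_1$, a kernel of generalization distributions $L_t$, a reinforcement function $0\le u\le1$, and constants

$$0<\theta_0,\theta_1\le1,\qquad 0\le\alpha<1,\qquad \lambda=\theta_0/\theta_1 .$$

The words "slow" and "fast" are only descriptive, and no assumption about shapes is made.

Let $s_{n-1}$ be the history before trial $n$. Given $s_{n-1}$, the $n$th IRT $t_n$ has distribution $P_n$. It is reinforced ($k_n=1$) with probability $u(t_n)$, and otherwise $k_n=0$. The next distribution is

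$$P_{n+1}=\begin{cases}(1-\theta_0)P_n+\theta_0F_0 & \text{if } k_n=0,\\[2pt] (1-\theta_1)P_n+\theta_1\big[(1-\alpha)F_1+\alpha L_{t_n}\big] & \text{if } k_n=1.\end{cases} \tag{2}$$

The unconditional distribution of $t_n$ is $I_n=E[P_n]$.

It is assumed throughout that $F_0$ and $F_1$ *overlap*, meaning that both dominate some measure $\nu$ of total mass $|\nu|>0$. This follows from Norman's standing assumption that their densities are both positive on some interval.

## II. EXISTENCE OF THE ASYMPTOTIC IRT DISTRIBUTION

The following statement contains the part of Norman's Theorem 1 that is needed to define the asymptotic distribution.

**THEOREM 1.** *Under the assumptions of Sect. I there is a distribution $I$, not depending on $P_1$, such that $\|I_n-I\|\to0$.*

PROOF. Run two organisms, with states $P_n$ and $P_n'$, from arbitrary and possibly random initial states. On each trial choose their IRTs by maximal coupling. That is, place the common part of $P_n$ and $P_n'$ on the diagonal and couple the remainders independently. Given the joint past, a *mismatch* $t_n\ne t_n'$ then has probability $d_n=\|P_n-P_n'\|$. Decide both reinforcements with one uniform random number, so that equal IRTs have equal outcomes. Each organism separately obeys the model.

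Put $\rho=1-(1-\alpha)\min(\theta_0,\theta_1)|\nu|<1$. Two facts follow from (2).

(a) After any trial both states dominate $(1-\alpha)\min(\theta_0,\theta_1)\,\nu$, so $d_{n+1}\le\rho$.

(b) After a trial without a mismatch, $d_{n+1}=(1-\theta_{k_n})d_n\le\rho\, d_n$.

Hence, after any mismatch, the conditional probability that there is never another is at least $\kappa=\prod_{j\ge1}(1-\rho^j)>0$. The expected number of mismatches is therefore at most $1/\kappa$, and

$$\sum_{n\ge1}\|I_n-I_n'\|\le\sum_{n\ge1}\Pr(t_n\ne t_n')\le 1/\kappa. \tag{3}$$

Give $P_1'$ the law of $P_2$. Then $I_n'=I_{n+1}$, so by (3) the sequence $I_n$ is Cauchy in total variation and converges to a distribution $I$. For arbitrary $P_1'$, (3) shows that $I_n'$ has the same limit. Q.E.D.

## III. THE FIRST ORDER APPROXIMATION

### A. The Distribution

Let $\mu_i=F_iu$ be the probability that an IRT drawn from $F_i$ is reinforced. When $\mu_1>0$, define

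$$\beta=\lambda\,\frac{1-\mu_1}{\mu_1},\qquad H=\frac1{\mu_1}\int u(t)\,L_t\,dF_1(t),\qquad J=(1-\alpha-\beta)F_1+\beta F_0+\alpha H .$$

The next theorem is Norman's Theorem 7, with an explicit constant.

**THEOREM 2.** *In addition to the assumptions of Sect. I, suppose that $\mu_0>0$ and $\mu_1>0$. Put $\varepsilon=\max(\alpha,\lambda)$ and $c=\min(\mu_0,(1-\alpha)\mu_1)$. Then*

$$\sup_A|I(A)-J(A)|\le\frac{10\,\varepsilon^2}{\mu_1c^2}. \tag{4}$$

*In particular, in terms of distribution functions,*

$$I(t)=(1-\alpha-\beta)F_1(t)+\beta F_0(t)+\alpha H(t)+O(\alpha^2+\lambda^2),$$

*where for $\alpha\le\frac12$ the implied constant depends only on $\mu_0$ and $\mu_1$.*

PROOF. By Theorem 1 we may take $P_1=F_1$. Put $D_n=P_n-F_1$ and $x_n=\|D_n\|$. Then (2) reads

$$D_{n+1}=(1-\theta_1k_n)D_n+\theta_1R_n,\qquad R_n=k_n\alpha(L_{t_n}-F_1)+(1-k_n)\lambda(F_0-P_n), \tag{5}$$

and $\|R_n\|\le\varepsilon$.

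We first show that $x_n$ is small. We have $P_1u\ge c$, and (2) always averages $P_n$ with a distribution that gives $u$ an integral of at least $c$. Thus $\Pr(k_n=1\mid s_{n-1})=P_nu\ge c$ for all $n$, and

$$E[(1-\theta_1k_n)^2\mid s_{n-1}]\le1-c\theta_1\le(1-c\theta_1/2)^2 .$$

By (5), $x_{n+1}\le(1-\theta_1k_n)x_n+\theta_1\varepsilon$. Minkowski's inequality therefore gives

$$E[x_{n+1}^2]^{1/2}\le(1-c\theta_1/2)\,E[x_n^2]^{1/2}+\theta_1\varepsilon .$$

Since $x_1=0$, induction yields

$$E[x_n]\le E[x_n^2]^{1/2}\le2\varepsilon/c. \tag{6}$$

Now fix a bounded function $f$. By (5), the expectation of $(P_{n+1}-P_n)f/\theta_1$, given $s_{n-1}$ and $t_n=t$, is

$$g_n(t)=-u(t)\,D_nf+\alpha u(t)\,(L_t-F_1)f+\lambda(1-u(t))\,(F_0-P_n)f. \tag{7}$$

Averaging over the true response distribution $P_n$, and using Theorem 1, we get

$$E[P_ng_n]=(I_{n+1}-I_n)f/\theta_1\longrightarrow0 .$$

Averaging over $F_1$ instead, we get

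$$F_1g_n=\mu_1\big[-D_n+\alpha(H-F_1)+\beta(F_0-P_n)\big]f=\mu_1(J-P_n-\beta D_n)f .$$

The difference $P_ng_n-F_1g_n$ is $D_ng_n$. Hence

$$\mu_1(I-J)f=\lim_{n\to\infty}E\big[D_ng_n-\mu_1\beta\,D_nf\big]. \tag{8}$$

Let $f$ be the indicator of a set $A$. As $t$ varies, the first term of (7) stays in an interval of length $x_n$, and the other two together have absolute value at most $\varepsilon$. So (1) gives $|D_ng_n|\le x_n(x_n+2\varepsilon)$. Since $\mu_1\beta\le\varepsilon$ and $c\le 1$, (6) and (8) give

$$\mu_1|I(A)-J(A)|\le\sup_nE[x_n^2+3\varepsilon x_n]\le\frac{4\varepsilon^2}{c^2}+\frac{6\varepsilon^2}{c}\le\frac{10\varepsilon^2}{c^2}.$$

This is (4). The last assertion follows because $\varepsilon^2\le\alpha^2+\lambda^2$, and $c\ge\min(\mu_0,\mu_1/2)$ when $\alpha\le\frac12$. Q.E.D.

### B. The Moments

The proof of the main theorem is now complete. Its analogue for moments is Norman's Theorem 8, for which he gave an informal argument by truncation of the schedule. Identity (8) provides a full proof.

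**THEOREM 3.** *In addition to the hypotheses of Theorem 2, suppose that $L_t$ is the law of $tZ$, where $Z$ has a fixed distribution $G$. Let $m>0$, and suppose that the $m$th moments $G^{(m)}$, $M_0^{(m)}$, $M_1^{(m)}$ of $G$, $F_0$, $F_1$ are finite. Then for sufficiently small $\alpha$ and $\lambda$ the $m$th moment $M^{(m)}$ of $I$ is finite, and, uniformly in $\theta_1$,*

$$M^{(m)}=(1-\alpha-\beta)M_1^{(m)}+\beta M_0^{(m)}+\frac{\alpha G^{(m)}}{\mu_1}\int t^mu(t)\,dF_1(t)+O(\alpha^2+\lambda^2). \tag{9}$$

PROOF. Keep the preceding notation. Put $w(t)=1+t^m$, $\|Q\|_w=\int w\,d|Q|$, and $y_n=\|D_n\|_w$. With $B=\max(F_0w,\,F_1w,\,G^{(m)})\ge1$ we have

$$\|L_t-F_1\|_w\le2Bw(t),\qquad\|F_0-P_n\|_w\le2B+y_n,\qquad P_nw\le B+y_n. \tag{10}$$

Thus $E[\|R_n\|_w\mid s_{n-1}]\le C\varepsilon(1+y_n)$, where $C=4B^2$. Take $\varepsilon$ so small that $2C\varepsilon\le\min(\mu_0,\mu_1/2)$. Then $\alpha\le\frac12$ and $C\varepsilon\le c/2$, so (5) gives

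$$E[y_{n+1}\mid s_{n-1}]\le(1-c\theta_1/2)\,y_n+\theta_1C\varepsilon .$$

As $y_1=0$, it follows that $E[y_n]\le2C\varepsilon/c$. Since $x_{n+1}\le x_n+\theta_1\varepsilon$, it also follows that

$$E[x_{n+1}y_{n+1}]\le(1-c\theta_1/2)\,E[x_ny_n]+\theta_1\varepsilon\,E[y_n+Cx_n+C\varepsilon].$$

The last expectation is $O(\varepsilon)$. Hence $E[x_ny_n]=O(\varepsilon^2)$, uniformly in $n$ and $\theta_1$.

For bounded $f$ with $|f|\le w$, (7) and (10) give

$$|D_ng_n|\le x_ny_n+2B\varepsilon y_n+\varepsilon x_n(2B+y_n),\qquad \mu_1\beta\,|D_nf|\le\varepsilon y_n .$$

By (8), therefore, $(I-J)f=O(\varepsilon^2)$ uniformly over all such $f$. Take $f(t)=\min(t^m,K)$ and let $K\to\infty$. Monotone convergence, applied separately to $I$, $F_0$, $F_1$, and $H$, yields (9). Q.E.D.

## IV. APPLICATIONS

### A. Random-Ratio Schedules

If $u\equiv p>0$, then $\mu_0=\mu_1=p$. When Theorem 3 applies with $m=1$ and $G^{(1)}=1$, it gives Norman's linear relation between the mean IRT and $1/p$:

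$$M^{(1)}=M_1^{(1)}+\lambda\Big(\frac1p-1\Big)\big(M_0^{(1)}-M_1^{(1)}\big)+O(\alpha^2+\lambda^2).$$

These schedules also show that the order of the error in (4) cannot be improved. If $\alpha=0$, then $g_n$ is constant in $t$, so $D_ng_n=0$ and (8) becomes $I-J=-\beta(I-F_1)$. Hence

$$I-J=-\frac{\beta^2}{1+\beta}\,(F_0-F_1),$$

which has exact order $\lambda^2$ when $p<1$ and $F_0\ne F_1$.

### B. Random-Interval and Low-Rate Schedules

For a random-interval schedule, $u(t)=1-e^{-\gamma t}$ with $\gamma>0$, and the conditions $\mu_0,\mu_1>0$ hold automatically. For a schedule that reinforces, with a fixed positive probability, only IRTs longer than $\tau$, they hold when both $F_0$ and $F_1$ give positive mass to $(\tau,\infty)$. In each case the expansion is for a fixed schedule. The bound (4) weakens as $\mu_0$ or $\mu_1$ approaches zero, and no uniformity in that limit is asserted.
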